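# Learning When to Intervene without Learning the Risk Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning in the post-discharge intervention model of Chen, Shi and Pu (2022), where a patient is followed for $H$ epochs under an unknown, time-varying readmission risk. They give conditions under which the optimal plan intervenes during a single window, but their algorithm estimates the risk in every epoch. We ask whether a simple plan is easy to learn when the risk behind it is arbitrary. It is, provided a default plan is available whose expected cost is bounded away from the cost of a readmission. With $A$ actions and $T$ patients, one algorithm has regret $\tilde O(\sqrt{AkT})$ against every plan with $k$ constant pieces, simultaneously for all $k$. The bound has no dependence on $H$, not even a logarithmic one, and is optimal up to logarithmic factors. With two actions, the minimax regret falls from order $\sqrt{HT}$ to $\sqrt T$ if a single window is optimal, and to $\min\{\sqrt{HT},T^{2/3}\}$ if the risk is only known to rise and then fall. The algorithm can also pool historical plans without any bound on the difference between populations. The guarantee becomes unattainable if the default plan is removed or a second absorbing state is added.

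## 1. Introduction

After discharging a patient, a hospital decides at each checkpoint whether to follow up. Follow-ups cost money and lower the chance of readmission. Chen, Shi and Pu (2022), henceforth CSP, model this problem as a Markov decision process (MDP) with one at-risk state and one absorbing state. Their Proposition 1 gives conditions under which it is optimal to start intervening once and stop once. Because the two switching times depend on the whole risk trajectory, they conclude that the trajectory has to be estimated for each patient class.

This raises a question that, to our knowledge, has not been studied: *is the difficulty of learning set by the complexity of the risk, or by the complexity of the plan?* The distinction matters when monitoring is frequent. The number of risk parameters then grows with $H$, while a good plan may still have three pieces.

### 1.1 Challenges

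The first challenge is that a simple plan does not imply a simple model. The risk may jump arbitrarily between neighboring epochs, so it cannot be smoothed. When $H$ is much larger than $T$, most epochs never show a single readmission.

The second challenge is censoring. An experiment in an early window can remove the patients needed for experiments in later windows. In the other direction, the value of an early follow-up depends on all later decisions.

The third challenge is that the number $k$ of pieces is unknown, and the shape of the risk does not reveal it (Proposition 1). Exploration that suffices for a large $k$ is too expensive for a small one.

### 1.2 Overview and Contributions

**I. A Regret Bound Free of the Horizon.** Theorem 1 gives regret $\tilde O(\sqrt{AkT})$ against all plans at once. The comparator need not be optimal, and no regularity of the risk is assumed.

**II. Consequences for Structure and Pooling.** Corollary 1 gives the rates for single-window plans and for unimodal risk. It also shows how to compete with any plan spliced together from historical plans.

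**III. Matching Limits.** Theorem 2 shows that the rates for $k$ pieces and for unimodal risk are optimal up to logarithms. Proposition 2 shows that both the default plan and the single absorbing state are needed.

**Implications.** Finer monitoring need not require more patients, and other hospitals can help by sharing only their recommended plans. These are statements about rates. Our constants are large, and we claim no practical gain for the four-week horizon in CSP's case study.

## 2. Literature Review

**Regret Analysis for RL.** When the total cost per patient is bounded, variance-aware tabular methods (Zanette and Brunskill 2019) have leading regret $\tilde O(\sqrt{AHT})$ in this model. Horizon-free bounds (Zhang et al. 2022, Zhou et al. 2026) require time-homogeneous transitions, and adding the epoch to the state brings $H$ back. Guo et al. (2026) obtain $\tilde O(T^{2/3})$ in continuous time under Lipschitz dynamics. We allow arbitrary time variation.

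**Learning within a Policy Class.** Jia et al. (2023) study agnostic RL with bounds that grow with the horizon. Nie et al. (2021) learn when to start a single treatment from offline data. In contextual bandits, Pasteris et al. (2023) obtain $\tilde O((\rho+k/\rho)\sqrt{AT})$ for a switching complexity $k$ and a tuning parameter $\rho$. Marinov and Zimmert (2021) show that the optimal rate cannot be attained simultaneously over general nested policy classes. We attain it for piecewise-constant plans in a multi-stage problem.

**Data Pooling.** CSP, Cheung and Lyu (2024) and Wu et al. (2026) use a known bound on the difference between historical and target parameters. We use none. This is consistent with the impossibility result of Cheung and Lyu, since our bound is of order $\sqrt T$ even when a historical plan is optimal.

**Borrowed Techniques.** Lemma 1 is a form of the performance difference lemma (Kakade and Langford 2002). Random checks at many scales come from non-stationary learning (Auer et al. 2019, Wei and Luo 2021). Foster et al. (2019) exploit the fact that detecting an improvement can be cheaper than learning it. Paying for exploration out of gains is the principle of conservative bandits (Wu et al. 2016). Our lower bounds use the averaging argument of Auer et al. (2002).

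## 3. Model Formulation

### 3.1 MDP Model

There are epochs $h=1,\dots,H$ and a set $\mathcal A$ of $A\ge2$ actions. A patient who is at risk in epoch $h$ and receives action $a$ incurs a known cost $c_{h,a}\in[0,1]$. The patient is then readmitted with unknown probability $p_{h,a}$. Readmission costs $1$ and ends the episode.

A *plan* is a vector $\pi\in\mathcal A^H$. Since there is only one at-risk state, every policy is a possibly randomized plan. We write $k(\pi)$ for the number of maximal runs of equal actions in $\pi$, which we call *pieces*. The *scheduled cost* of $\pi$ is $\sum_hc_{h,\pi_h}$.

A patient's reward is one minus the total cost:
$$Z=\mathbf 1\{\text{never readmitted}\}-\text{(intervention costs paid)}.$$
Its mean is $V(\pi)=W_1^\pi$, where
$$W^\pi_{H+1}=1,\qquad W^\pi_h=-c_{h,\pi_h}+(1-p_{h,\pi_h})W^\pi_{h+1}.$$

The *binary model* of CSP is the case $\mathcal A=\{0,1\}$, $c_{h,0}=0$, $c_{h,1}=\beta>0$ and $p_{h,1}\le p_{h,0}$.

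### 3.2 Reinforcement Learning Framework

Patients $t=1,\dots,T$ arrive in sequence, and $T$ is known. The learner chooses a plan $\pi_t$ and observes whether and when the patient is readmitted. The regret against a plan $\sigma$ is
$$Regret(T,\sigma)=\sum_{t=1}^T\big(V(\sigma)-\mathbb E[V(\pi_t)]\big),$$
and $Regret(T)=\max_\sigma Regret(T,\sigma)$.

**Assumption 1.** The learner knows a default plan $\pi^0$ and a number $\kappa>0$ such that $V(\pi^0)\ge\kappa$.

Reducing $\kappa$ by a factor of at most two, we take $1/\kappa$ to be an integer. The assumption places no restriction on other plans. In each of CSP's eight historical groups, the reported weekly risks give an untreated readmission probability below $0.26$. For those groups, never intervening satisfies the assumption with $\kappa=1/2$.

### 3.3 Structural Analysis

CSP's single-window result assumes unimodal risk together with a condition on the treatment effect. Unimodality alone says nothing about the optimal plan.

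**Proposition 1 (Arbitrary Temporal Patterns).** *Every $\sigma\in\{0,1\}^H$ is the unique optimal plan of some binary model in which $p_{h,0}$ is strictly decreasing in $h$ and $p_{h,1}=p_{h,0}/2$.*

The proof is in Appendix A. An algorithm should therefore not rely on knowing $k$.

## 4. Background: Gains of Windows

Fix an *incumbent* plan $\pi$ with $V(\pi)\ge\kappa$, and write $W_h=W_h^\pi$. A *window* is an interval $J=[u,v]$ of epochs. A patient *reaches* $J$ if still at risk in epoch $u$. For such a patient, define the window loss
$$X_J=\text{(intervention costs paid in }J)+W_{v+1}\mathbf 1\{\text{readmitted in }J\}.$$
Let $L_J(\sigma)$ be its mean under plan $\sigma$. The *mass* of $J$ and the *gain* of $\sigma$ on $J$ are
$$m_J=L_J(\pi)=W_{v+1}-W_u,\qquad \Gamma_J(\sigma)=m_J-L_J(\sigma).$$
We write $L_J(a)$ and $\Gamma_J(a)$ when action $a$ is used throughout $J$. We call $a$ *affordable* on $J$ if $\sum_{h\in J}c_{h,a}\le1$.

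**Lemma 1.** *Suppose $V(\pi)\ge\kappa$.*

*(i) We have $\kappa\le W_1\le\dots\le W_{H+1}=1$. The scheduled cost of $\pi$ is at most $1$, and $\pi$ reaches every window with probability at least $\kappa$. Disjoint windows have total mass at most $1$.*

*(ii) For any partition of the horizon into windows and any plan $\sigma$,*
$$Z-V(\pi)=\sum_{J\text{ reached}}(m_J-X_J),\qquad V(\sigma)-V(\pi)=\sum_J\mathbb P_\sigma(\text{reach }J)\,\Gamma_J(\sigma).\tag{1}$$

*(iii) We have $\Gamma_J(\sigma)\le m_J$. If $\Gamma_J(a)>0$, then $a$ is affordable on $J$.*

The total mass is at most one however large $H$ is. Mass bounds the possible gain of a window, and it will also bound the cost of testing that window.

## 5. Pilot-and-Rollout Algorithm

**Design Ideas.** Ignore logarithms and $\kappa$. Testing whether a window offers a gain $\gamma$ takes about $m_J/\gamma^2$ patients. If harmful trials are stopped early, it costs about $m_J/\gamma$. Disjoint windows can be tested on the same patients, so testing a whole partition costs about $1/\gamma$.

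If $r$ windows offer this gain, adopting them earns $nr\gamma$ over $n$ patients. The full test thus pays for itself once $r\gtrsim1/(n\gamma^2)$. A pilot on a random fraction $\min\{1,n\gamma^2\}$ of the windows checks this condition at cost $\min\{1/\gamma,n\gamma\}\le\sqrt n$. When the condition fails at every scale, the $j$-th largest gain is at most about $1/\sqrt{nj}$. Any $k$ windows then offer at most about $\sqrt{k/n}$, although $k$ was never used.

### 5.1 Sequential Tests for Windows

Let $\Lambda=\lceil\log_2(AT)\rceil$ and $\lambda=C_0\Lambda/\kappa^2$, where $C_0$ is a sufficiently large absolute constant. The algorithm works in rounds. A round has an incumbent $\pi$ and a sample size $n\ge4\lambda$ that is a power of two. A *batch* consists of $4n/\kappa$ patients.

The test below uses estimates $\hat W$ and $\hat m_J$ computed earlier in the round. We write $\hat X_J$ for $X_J$ with $\hat W_{v+1}$ in place of $W_{v+1}$.

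> **Algorithm 1: Test$(\mathcal J,\gamma)$**, for disjoint windows $\mathcal J$ and $\gamma\in[\lambda/n,1]$.
>
> 1. Call $J\in\mathcal J$ *eligible* if $\gamma/2\le\hat m_J\le n\gamma^2/\lambda$. For such $J$, set $N_J=\lceil\lambda\hat m_J/\gamma^2\rceil\le n$ and $b_J=N_J\gamma$.
> 2. For each action $a$, use one batch. At its start, open a trial on every eligible window on which $a$ is affordable. Each patient receives $a$ on the windows with open trials, and $\pi$ elsewhere.
> 3. An open trial on $J$ records $\hat X_J-\hat m_J$ for each patient who reaches $J$. It closes once it has $N_J$ records or their sum exceeds $b_J$.
> 4. *Certify* $J$, with action $a$, if the trial has $N_J$ records and their sum is at most $-3b_J/4$.

### 5.2 The Algorithm and Its Regret Bound

> **Algorithm 2: Round$(\pi,n)$**, which uses exactly $\ell_n=16\Lambda^2An/\kappa$ patients.
>
> 1. **Grid.** Give $\pi$ to $n$ patients. Mark each epoch in which one of them is readmitted. Also mark each $h$ at which $\lfloor n\sum_{j\le h}c_{j,\pi_j}\rfloor$ increases. The *cells* are the marked epochs and the maximal unmarked runs. For $d=0,\dots,\log_2(8n)$, *level* $d$ is the partition into windows of $2^d$ consecutive cells, the last possibly shorter.
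> 2. **Evaluation.** Give $\pi$ to one batch. If fewer than $n$ of its patients avoid readmission, go to Step 5. Otherwise, for each grid window $J=[u,v]$, let $\hat W_{v+1}$ be the average reward-to-go of the first $n$ patients at risk after epoch $v$. Let $\hat m_J$ be the average of $\hat X_J$ over the first $n$ patients who reach $J$.
> 3. **Pilots.** For each level and each power of two $\gamma\in[2\lambda/n,1]$, put $f=\min\{1,n\gamma^2\}$ and $\rho(\gamma)=2\lambda/(n\gamma^2)$. Sample each window of the level independently with probability $f$, and test the sample at scale $\gamma$.
> 4. **Rollouts.** For each pilot that certifies at least $17f\rho(\gamma)$ windows, test its whole level at scale $\gamma/2$. The *score* of this rollout is $\gamma$ times the number of windows it certifies.
> 5. **Adoption.** Take a rollout with the largest score. Form $\pi'$ from $\pi$ by using a certified action on each of its certified windows. If there was no rollout, or if $\pi'$ has scheduled cost above $1$, set $\pi'=\pi$. Give $\pi'$ to the remaining patients of the round and return it.

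The full algorithm starts from $\pi^0$. Let $n_0$ be the power of two in $[4\lambda,8\lambda)$. For $n=n_0,2n_0,4n_0,\dots$, it runs a *phase* of $Q=16\Lambda^2/\kappa$ rounds with sample size $n$. Once the next round would run past patient $T$, it gives the incumbent to all remaining patients. Its running time is polynomial in $H$, $A$ and $T$.

**Theorem 1.** *Under Assumption 1, for every $H$, all risks $(p_{h,a})$ and every plan $\sigma$,*
$$Regret(T,\sigma)\le C\,\kappa^{-2}\Lambda^{7/2}\sqrt{A\,k(\sigma)\,T},$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. Below, $\tilde O$ hides powers of $\Lambda$ and $1/\kappa$, but nothing that depends on $H$.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) In the binary model, if an optimal plan intervenes during a single window, then $Regret(T)=\tilde O(\sqrt T)$.*

*(ii) In the binary model, if each sequence $(p_{h,a})_h$ is first non-decreasing and then non-increasing, then $Regret(T)=\tilde O(\min\{\sqrt{HT},T^{2/3}\})$.*

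*(iii) Given $K$ historical plans, run the algorithm with "follow historical plan $j$" as an extra action for each $j$. Suppose $\sigma$ splits the horizon into $k$ windows and follows a constant action or a historical plan on each. Then $Regret(T,\sigma)=\tilde O(\sqrt{(A+K)kT})$.*

In (i) and (ii), the algorithm is not told which structure holds. In (iii), a historical plan may have arbitrarily many pieces. It helps whenever it is right outside a few windows that have simple corrections, however different the two populations' risks are.

## 6. Limits of Learning

**Theorem 2.** *Let $1\le k\le H$ and $T\ge Ak$. There is a family of instances satisfying Assumption 1 with $\kappa=1/2$ and a common default plan, whose optimal plans have at most $k+1$ pieces, such that every algorithm has*
$$Regret(T)\ge\sqrt{AkT}/128$$
*on some member. For $A=2$, these are binary models. If in addition $T\ge8k^3$, their risks are non-increasing in $h$.*

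Taking $k=H$ shows that $\sqrt{AHT}$ cannot be improved without structure. Taking $k=1$ matches Corollary 1(i). For $T\ge8$, taking $k=\min\{H,\lfloor T^{1/3}/2\rfloor\}$ matches Corollary 1(ii).

**Proposition 2.** *Let $A=2$.*

*(i) Allow a second absorbing state, "recovered", with no further cost. If $T\ge H\ge2$, every algorithm has $Regret(T)\ge\sqrt{HT}/32$ on some instance in which all plans have value at least $1/2$ and an optimal plan has at most two pieces.*

*(ii) Keep the model of Section 3.1 but drop Assumption 1, and let $H\ge14$. Every algorithm has either $Regret(T)\ge(H-2)/32$ on an instance with a constant optimal plan, or $Regret(T)\ge T/4$ on some instance.*

With $H=\lceil T^{3/4}\rceil$, part (ii) rules out a bound $\tilde O(\sqrt{kT})$ for all $k$ at once. Its instances have time-varying costs and harmful interventions, so it does not settle the binary model. The proofs are in Appendix C.

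## 7. Conclusion and Future Work

In post-discharge planning with a reasonable default, the number of pieces in a good plan determines the regret up to logarithmic factors. The number of risk parameters does not enter. We have not determined the optimal dependence on $\kappa$ or the optimal logarithmic factor, and we have not evaluated the algorithm on data. By Proposition 2(i), extensions to several health states will need further assumptions.

## Appendix A. Proofs of Structural Properties

**Proof of Proposition 1.** Let $\beta=1/(6H)$ and $x_h=2\beta+(2\sigma_h-1)\beta^2/4$. Define
$$w_{H+1}=1,\qquad w_h=w_{h+1}-\min\{x_h,\beta+x_h/2\},\qquad p_{h,0}=2p_{h,1}=x_h/w_{h+1}.$$
Each $x_h$ and each decrement of $w$ lies in $(\beta,3\beta)$. Hence $w_h>1/2$ and $p_{h,0}<1$. By backward induction, $w_h$ is the optimal value-to-go. Action $1$ is strictly better when $x_h>2\beta$ and strictly worse when $x_h<2\beta$. Every epoch is reached with positive probability, so $\sigma$ is the unique optimal plan. Finally, $x_hw_{h+2}-x_{h+1}w_{h+1}\ge x_h\beta-\beta^2/2>0$, so $p_{h,0}>p_{h+1,0}$. ∎

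**Proof of Lemma 1.** (i) If $W_h>0$, the recursion forces $W_{h+1}>0$, and
$$W_{h+1}-W_h=c_{h,\pi_h}+p_{h,\pi_h}W_{h+1}\ge c_{h,\pi_h}.$$
Induction and summation give the claims on monotonicity, cost and mass. The probability of never being readmitted is at least $\mathbb E Z\ge\kappa$.

(ii) If the patient is never readmitted, the masses sum to $1-W_1$ and the losses sum to the costs paid. If the patient is readmitted in $[u,v]$, the masses sum to $W_{v+1}-W_1$ and the losses sum to the costs paid plus $W_{v+1}$. This proves the first identity. Taking expectations gives the second.

(iii) The first claim holds because $X_J\ge0$. If $a$ is not affordable, the patient either pays more than $1$ or is readmitted in $J$. In both cases $X_J\ge W_{v+1}\ge m_J$. ∎

## Appendix B. Proof of the Main Results

In B.1–B.3 we condition on the history before a round whose incumbent satisfies $V(\pi)\ge\kappa$. Since the round fits, $16n\le\ell_n\le T$. There are at most $2n$ marks, and hence at most $8n$ cells. There are at most $\Lambda$ levels and at most $\Lambda$ scales. Steps 1–4 therefore use at most $13\Lambda^2An/\kappa$ patients, which leaves at least $3\Lambda^2An/\kappa$ for Step 5.

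We will use the fact that, for $x,y>0$ and $\gamma$ ranging over powers of two,
$$\sum_\gamma\min\{x\gamma,y/\gamma\}\le4\sqrt{xy}.\tag{2}$$

For a given level, let $\mathcal R(\gamma)$ be the set of its windows with $\max_a\Gamma_J(a)\ge\gamma$, and let $r(\gamma)=|\mathcal R(\gamma)|$. Let $\mathcal R^\circ(\gamma)$ be the subset with $m_J\le n\gamma^2/(2\lambda)$. Since the total mass is at most one,
$$|\mathcal R^\circ(\gamma)|\ge r(\gamma)-\rho(\gamma).\tag{3}$$

### B.1 The Good Event

**Lemma 2.** *With probability at least $1-T^{-3}$, all of the following hold.*

*(E1) Every unmarked cell has mass at most $\lambda/n$.*

*(E2) Consider the first $N\le n$ observations of a grid window, in the evaluation batch or in a trial. If $L$ is the mean of $X_J$ under the actions used there, both $\sum X_J$ and $\sum\hat X_J$ are within $(\sqrt{NL\lambda}+\lambda)/100$ of $NL$.*

*(E3) In each batch, the sum of $m_J-X_J$, over all patients and all windows they reach without an open trial, is at least $-n$. Here the windows are those of the level being tested, or of the top level in the evaluation batch.*

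*(E4) In each pilot, and for $\mathcal S\in\{\mathcal R(\gamma/2),\mathcal R^\circ(\gamma)\}$, the number of sampled windows in $\mathcal S$ lies between $f|\mathcal S|/2-f\rho(\gamma)$ and $2f|\mathcal S|+f\rho(\gamma)$.*

*Proof.* Put $\zeta=10^{-6}\lambda$ and $\iota=\kappa^2\zeta=10^{-6}C_0\Lambda$.

(E1) Generate the $n$ readmission epochs of Step 1 by applying their quantile function to independent uniform variables, with $H+1$ denoting no readmission. Except with probability $ne^{-\iota}$, every interval $((j-1)\iota/n,j\iota/n)\subseteq[0,1]$ contains one of these variables. An unmarked cell then has unconditional readmission probability at most $2\iota/n$. Its scheduled cost is below $1/n$, and it is reached with probability at least $\kappa$. Its mass is therefore at most $(1+2\iota/\kappa)/n\le\lambda/n$.

(E3) A patient's plan is fixed before the patient arrives. Thus each patient's contribution has conditional mean zero, and it lies in $[-2,1]$. The Azuma–Hoeffding inequality bounds the failure probability by $e^{-\kappa n/18}\le e^{-\iota}$. On (E3), identity (1) shows that the evaluation batch has total reward at least $4n-n$. At least $3n$ of its patients therefore avoid readmission, and Step 2 is completed.

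(E2) By the Markov property, the successive observations of a window can be realized as an initial segment of an i.i.d. sequence. They lie in $[0,2]$, so their variance is at most $2L$. Except with probability $2e^{-\iota}$, Bernstein's inequality gives
$$\Big|\sum X_J-NL\Big|\le2\sqrt{NL\zeta}+2\zeta,\qquad\text{and hence}\qquad\sum X_J\le2NL+3\zeta.$$
Rewards-to-go under $\pi$ lie in $[-1,1]$. Except with probability $2e^{-\iota}$, Hoeffding's inequality gives $|\hat W_{v+1}-W_{v+1}|\le\sqrt{2\iota/n}$. Since $W_{v+1}\ge\kappa$, every observation then satisfies $|\hat X_J-X_J|\le\sqrt{2\zeta/n}\,X_J$. Using $NL\le2n$ and $2\zeta\le n$, we get
$$\sum|\hat X_J-X_J|\le4\sqrt{NL\zeta}+3\zeta.$$
The combined error is at most $6\sqrt{NL\zeta}+5\zeta$, which is within the stated bound.

(E4) There is nothing to prove if $f=1$. Otherwise $f\rho(\gamma)=2\lambda$. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb Ee^{Y}\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$. Each bound therefore fails with probability at most $e^{-2\lambda}$.

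The number of events is polynomial in $T$ and does not depend on $H$. A union bound completes the proof when $C_0$ is large. ∎

### B.2 Accuracy and Cost of a Test

**Lemma 3.** *On the good event, every call Test$(\mathcal J,\gamma)$ has the following properties.*

*(a) A trial of $a$ on $J$ that makes $N$ observations satisfies*
$$-N\Gamma_J(a)\le2\lambda m_J/\gamma\qquad\text{and}\qquad\sum(X_J-m_J)\le2\lambda m_J/\gamma.$$

*(b) If $J$ is certified with action $a$, then $\Gamma_J(a)\ge\gamma/2$.*

*(c) Every window in $\mathcal J\cap\mathcal R^\circ(\gamma)$ is certified.*

*Proof.* We drop the subscript $J$ and put $x=\lambda/n\le\gamma$. By (E2),
$$|\hat m-m|\le(\sqrt{mx}+x)/100\le(m+3x)/200.\tag{4}$$
If $J$ is eligible, then $x\le2\hat m$, and (4) gives $m\le2\hat m$. Hence $mx\le2\gamma^2$, and (4) gives
$$|\hat m-m|\le\gamma/40.\tag{5}$$
Eligibility and (5) also imply $\lambda/2\le b\le1.1\lambda m/\gamma$, since $\lambda$ is large.

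If $J\in\mathcal R^\circ(\gamma)$, then $m\ge\gamma$ and $mx\le\gamma^2/2$. So (5) again follows from (4), and $J$ is eligible.

Now consider a trial, and let $D=L_J(a)-\hat m$ and $D^+=\max\{D,0\}$. For $N\le N_J$, we have $N\hat m\lambda\le b^2$. Therefore $\sqrt{NL_J(a)\lambda}\le b+(ND^++\lambda)/2$. Since $\lambda\le2b$, the error in (E2) is at most $b/25+ND^+/200$. In particular, the sum $R_N$ of the first $N$ records satisfies
$$|R_N-ND|\le b/25+ND^+/200.\tag{6}$$

(a) Each record is at most $2$, so the closing rule ensures $R_N\le b+2\le1.02b$. By (6), $ND^+\le1.07b$. By (5), $-N\Gamma_J(a)\le1.1b$. Adding the error in (E2) gives $\sum(X_J-m)\le1.2b$. Both bounds are at most $2\lambda m/\gamma$.

(b) Certification and (6) force $D<0$, and then $N_JD\le-3b/4+b/25$. Thus $D\le-0.71\gamma$, and (5) gives $\Gamma_J(a)\ge\gamma/2$.

(c) We first show that enough patients survive the experiments. Sum the first identity of (1) over a batch, and apply (a) and (E3):
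$$\sum Z\ \ge\ \frac{4n}{\kappa}V(\pi)-\frac{2\lambda}{\gamma}-n\ \ge\ n.$$
At least $n$ patients therefore avoid readmission. Each of them reaches every window, so all trials close within the batch.

Let $J\in\mathcal J\cap\mathcal R^\circ(\gamma)$, and choose $a$ with $\Gamma_J(a)\ge\gamma$. This action is affordable by Lemma 1(iii), so its trial is opened. By (5), $D\le-39\gamma/40$. By (6), $R_N\le b/25$ throughout, so the trial does not close early. Finally, $R_{N_J}\le-39b/40+b/25\le-3b/4$. ∎

### B.3 Cost and Progress of a Round

For a plan $\sigma$ with $k$ pieces, define $\varepsilon_n=110\Lambda\sqrt{k\lambda/n}$.

**Lemma 4.** *On the good event, $V(\pi')\ge V(\pi)$ and*
$$V(\sigma)-V(\pi)\le\varepsilon_n+Q\,\big(V(\pi')-V(\pi)\big).\tag{7}$$
*Moreover, summing over the patients of the round,*
$$\mathbb E\sum_t\big(V(\pi)-V(\pi_t)\big)\le8\Lambda A\lambda\sqrt n+1.\tag{8}$$

*Proof.* Let $s^*$ be the largest score, with $s^*=0$ if there is no rollout. Steps 1 and 2 take place on the good event.

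**Step 1: Scores.** Suppose a pilot at scale $\gamma$ triggers a rollout. Lemma 3(b) and (E4) give $r(\gamma/2)\ge8\rho(\gamma)=2\rho(\gamma/2)$. By (3) and Lemma 3(c), the rollout certifies at least $r(\gamma/2)/2$ windows. Hence
$$s^*\ge\max\{\gamma r(\gamma)/2,\ 8\lambda/(n\gamma)\}.\tag{9}$$
Conversely, suppose $r(\gamma)\ge37\rho(\gamma)$. By (3), (E4) and Lemma 3(c), the pilot certifies at least $17f\rho(\gamma)$ windows and triggers a rollout. So at every level and scale,
$$r(\gamma)\le\frac{74\lambda}{n\gamma^2}+\frac{2s^*}{\gamma}.\tag{10}$$

Each window certified by a rollout has gain at least $\gamma/4$. By (1), the plan formed in Step 5 has value at least $V(\pi)\ge\kappa$. Lemma 1(i) therefore applies to it: it passes the cost check and reaches every window with probability at least $\kappa$. Applying (1) again,
$$V(\pi')-V(\pi)\ge\kappa s^*/4.\tag{11}$$

**Step 2: Progress.** We may assume $k\lambda\le n$, since otherwise $\varepsilon_n>1$. There are fewer than $k$ cells on which $\sigma$ is not constant. They are unmarked, so their total mass is at most $k\lambda/n$.

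The other cells form at most $k$ runs on which $\sigma$ is constant. Each run is a disjoint union of grid windows, at most two from each level. We apply (1) to the resulting partition.

Every $x\in[0,1]$ satisfies $x\le4\lambda/n+\sum_\gamma2\gamma\mathbf 1\{x\ge\gamma\}$, where the sum is over the pilot scales. By (10) and (2), the at most $2k$ windows taken from one level contribute at most
$$\frac{8k\lambda}n+\sum_\gamma2\gamma\min\{2k,r(\gamma)\}\le\frac{8k\lambda}n+\sum_\gamma\min\Big\{4k\gamma,\frac{148\lambda}{n\gamma}\Big\}+4\Lambda s^*\le106\sqrt{\frac{k\lambda}n}+4\Lambda s^*.$$
Summing over the levels and adding the exceptional cells gives $V(\sigma)-V(\pi)\le\varepsilon_n+4\Lambda^2s^*$. Together with (11), this proves (7).

**Step 3: Cost.** Apply (1) to each patient's plan, conditionally on the past. The left side of (8) equals $\mathbb EY$, where
$$Y=-\sum_{\text{trials}}N\,\Gamma_J(a)-(\text{number of patients in Step 5})\big(V(\pi')-V(\pi)\big)$$
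and $N$ is the number of observations in the trial.

On the good event, Lemma 3(a) and (9) bound the contribution of each rollout by $4A\lambda/\gamma\le Ans^*/2$. All rollouts together contribute at most $\Lambda^2Ans^*/2$. By (11), Step 5 subtracts at least $3\Lambda^2Ans^*/4$, so it pays for them.

On any outcome, $Y\le16n\ell_n\le T^2$. It follows that
$$Y\le\sum_{\text{pilots}}\frac{2A\lambda}{\gamma}\sum_{J\text{ sampled}}m_J+T^2\,\mathbf 1\{\text{the good event fails}\}.$$
The sampled mass of a pilot has mean at most $f$. By (2), $\sum_\gamma f/\gamma\le4\sqrt n$. Summing over the levels proves (8). ∎

### B.4 Proof of Theorem 1

Consider the rounds that start before any good event has failed. By Lemma 4, their incumbents have value at least $\kappa$, and the gap $g=V(\sigma)-V(\pi)$ does not increase.

We claim that $g\le3\varepsilon_n$ throughout the phase with sample size $n$. This holds for $n_0$ because $\varepsilon_{n_0}>1$. By (7), each round multiplies $(g-\varepsilon_n)^+$ by at most $1-1/Q$. After $Q$ rounds, $g\le(1+2/e)\varepsilon_n\le3\varepsilon_{2n}$, which proves the claim.

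By (8), the conditional expected regret of such a round is at most
$$3\varepsilon_n\ell_n+8\Lambda A\lambda\sqrt n+1\le(3+\sqrt{C_0})\,\varepsilon_n\ell_n.$$
Assign the patients after the last round to the phase of the round that did not fit. If no good event has failed, each of them has regret at most $3\varepsilon_n$.

Phase lengths double, so a patient $t$ in the phase with sample size $n$ satisfies $t\le2Q\ell_n=512\Lambda^4An/\kappa^2$. Therefore
$$\varepsilon_n=O\big(\kappa^{-2}\Lambda^{7/2}\sqrt{Ak/t}\big),$$
and summing over $t\le T$ gives the stated bound.

It remains to count the patients who arrive after a round whose good event failed. Such a round occurs with probability at most $T^{-2}$. Every plan ever used has scheduled cost at most $8n+1$, so each patient has regret at most $8n+2\le T$. These patients contribute at most $1$ in expectation. ∎

### B.5 Proof of Corollary 1

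Part (i) is Theorem 1 with $k\le3$. For (iii), each added action has a known cost and some readmission probability in every epoch. Theorem 1 therefore applies with $A+K$ actions.

For (ii), the bound $\tilde O(\sqrt{HT})$ follows from $k\le H$. For the other bound, let $\pi$ be the optimal plan found by backward induction. For single epochs, $L_h(a)=\beta a+p_{h,a}W_{h+1}$ and $m_h=\min_aL_h(a)$.

Fix $\eta\in(0,1/4]$ and put $M=\beta/(\kappa\eta)$. Clip $p_{h,a}$ to $[\eta\beta,M]$ and round it up to an integer power of $1+\eta$. Round $W_{h+1}$ up in the same way. Let $\tilde L_h(a)$ be $L_h(a)$ computed from these rounded values. Set $\sigma_h=1$ if $p_{h,0}>M$. Otherwise let $\sigma_h$ minimize $\tilde L_h$, with ties going to $0$. There are three cases.

- If $p_{h,0}>M$, then $L_h(1)\le\beta+L_h(0)\le(1+\eta)L_h(0)$.
- If $p_{h,0}<\eta\beta$, then $L_h(0)\le\tilde L_h(0)<\beta$. Action $0$ is both optimal and chosen.
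- Otherwise, $L_h(a)\le\tilde L_h(a)\le(1+\eta)^3L_h(a)$ for both actions.

In every case $L_h(\sigma_h)\le(1+4\eta)m_h$. By (1), $V(\pi)-V(\sigma)\le4\eta$.

The action $\sigma_h$ is determined by the three rounded sequences and the indicator of $p_{h,0}>M$. Each of these is unimodal and takes $O(\eta^{-1}\log(1/(\kappa\eta)))$ values. Hence $k(\sigma)$ is at most of this order. Theorem 1 with $\eta=T^{-1/3}/4$ gives $\tilde O(T^{2/3})$. ∎

## Appendix C. Proofs of the Lower Bounds

We use the following standard fact. Let $K\ge2$, and let $N_1,\dots,N_K\ge0$ be random counts with sum $T$. Suppose the laws $P_*,P_1,\dots,P_K$ satisfy $\mathrm{KL}(P_*\|P_j)\le\frac{K}{8T}\mathbb E_*N_j$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_j\mathbb E_jN_j\le\frac TK+\frac TK\sum_j\sqrt{\frac{K\,\mathbb E_*N_j}{16T}}\le\frac{3T}4.\tag{12}$$
For Bernoulli laws we use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

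**Proof of Theorem 2.** Let $m=1/(4k)$ and $\delta=\frac18\sqrt{mA/T}\le m/4$. Put $w_h=1-(k+1-h)m\ge3/4$ for $h\le k+1$. In every epoch, action $0$ costs $c_0=0$ and each other action costs $c_a=m/2$. For $\theta\in\mathcal A^k$, set $p_{h,a}=0$ for $h>k$, and
$$p_{h,a}=\frac{m-c_a+\delta\mathbf 1\{a\ne\theta_h\}}{w_{h+1}}\in[m/2,2m]\qquad\text{for }h\le k.$$

The plan $(\theta,0,\dots,0)$ is optimal, with values-to-go $w_h$. Each deviation from it in an epoch $h\le k$ has gain $-\delta$. By (1), the all-zero plan has value at least $3/4-k\delta\ge1/2$.

Every plan reaches every epoch with probability at least $1-2mk=1/2$. Let $N_{h,a}$ count the patients whose plan has action $a$ in epoch $h$. By (1),
$$Regret(T)\ge\frac\delta2\sum_{h\le k}\big(T-\mathbb E_\theta N_{h,\theta_h}\big).$$

Fix $h$ and the other coordinates of $\theta$. Let $P_a$ be the law with $\theta_h=a$, and let $P_*$ be the law in which every action in epoch $h$ receives the extra $\delta$. By the chain rule,
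$$\mathrm{KL}(P_*\|P_a)\le\frac{8\delta^2}m\,\mathbb E_*N_{h,a}=\frac A{8T}\,\mathbb E_*N_{h,a}.$$
By (12), the regret averaged over $\theta$ is at least $k\delta T/8=\sqrt{AkT}/128$.

For $A=2$, we have $p_{h,1}\le p_{h,0}$ because $\delta\le m/2$. If also $T\ge8k^3$, then $\delta\le m^2/2$. Hence $(m-c_a)w_{h+2}\ge(m-c_a+\delta)w_{h+1}$ for $h<k$, so the risks are non-increasing. ∎

**Proof of Proposition 2.** (i) Let all intervention costs be zero, and put $\delta=\frac18\sqrt{H/T}$. Before epoch $H$, action $0$ leaves the patient at risk. Action $1$ in any epoch, or either action in epoch $H$, ends the episode. If this happens in epoch $h$, the patient recovers with probability $1/2+\delta\mathbf 1\{h=\theta\}$ and is otherwise readmitted.

Every plan has value at least $1/2$, and switching from $0$ to $1$ in epoch $\theta$ is optimal. Let $N_h$ count the episodes that end in epoch $h$, and let $P_*$ be the law with $\delta=0$. Then $\mathrm{KL}(P_*\|P_\theta)\le8\delta^2\,\mathbb E_*N_\theta$. By (12), the regret averaged over $\theta$ is at least $\delta T/4=\sqrt{HT}/32$.

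(ii) Put $k=H-2$. In epoch $1$, action $0$ is free and causes readmission, while action $1$ costs $1/2$ and has no risk. Call a patient who receives action $1$ in this epoch an *entrant*. All later actions are free. In each of the next $k$ epochs, one secret action has risk $0$ and the other has risk $1$. The secrets are independent and uniform. In the last epoch, both actions have risk $z\in\{0,1\}$.

If $z=1$, the all-zero plan is optimal and each entrant adds regret $1/2$. Suppose the regret is below $k/32$ on all such instances. By Markov's inequality, there are at least $k/4$ entrants with probability at most $1/4$.

Let $E$ be the event that some patient reaches the last epoch. The first action tried in each secret epoch is wrong with probability $1/2$, independently, and each such mistake uses up a different entrant. Thus $E$ requires either at least $k/4$ entrants or fewer than $k/4$ mistakes in $k$ fair trials. Hence $\mathbb P(E)\le1/4+e^{-k/8}\le1/2$.

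The two values of $z$ are indistinguishable until $E$ occurs, so the same bound holds when $z=0$. In that case the optimal value is $1/2$. Each reward is at most $1/2$, and it is at most $0$ outside $E$. The regret averaged over the secrets is therefore at least $T/4$. ∎
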